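# Data Reconstruction Under Composition: A Factor of Four Beyond Fano, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees against data reconstruction are usually obtained in two stages. The steps of a private algorithm are composed into one guarantee for pairs of datasets, which is then converted into a bound on guessing one of $M$ candidates. Guo, Sablayrolles and Sanjabi perform the conversion with Fano's inequality. We determine how far their calibration can be improved.

Against $T$ adaptively chosen $\epsilon$-DP steps with $\epsilon\le6$, we show that an attack with baseline success rate $\kappa$ succeeds with probability at most $\Phi\big(\Phi^{-1}(\kappa)+\frac\epsilon2\sqrt{T+3+\log(T+1)}\big)$. The shift is asymptotically half of what optimal composition gives, and we construct attacks that attain it. For large $M$ and small $\epsilon$, four times as many steps are therefore safe as any two-stage analysis can certify. No per-step guarantee allows the Fano calibration to be relaxed by more than four.

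For three candidates we find the exact limiting success rate under every prior, and show that the worst case requires adaptivity.

## 1 Introduction

Private learning algorithms consult their data many times, and their guarantees rest on composition theorems. For membership inference the theory is complete: the worst composition of $T$ mechanisms satisfying $\epsilon$-differential privacy (DP) repeats one binary randomized response $T$ times (Kairouz et al., 2015).

Reconstruction is a test between many hypotheses. Guo et al. (2023) bound the information leaked about an $M$-valued secret by the Rényi DP (RDP) parameter of the whole algorithm, and then apply Fano's inequality. If each step has KL divergence $K$, this protects the secret until $TK\approx\log M$. They suspect that RDP accounting is responsible for the gap between their bound and their attacks.

In this paper, we analyze the $M$-ary test directly under composition. The loss is shared by every accountant that reports only a guarantee for pairs. For small pure-DP steps, the secret stays hidden until $TK\approx4\log M$, and for no type of step is it guaranteed to stay hidden longer. With $M=10^{10}$, $T=10^4$ and $\epsilon=0.08$, the bound of Guo et al. is vacuous, yet no attack succeeds even 1% of the time.

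**Contributions.**

1. We prove a non-asymptotic Gaussian bound on reconstruction under adaptive composition (Section 4).
2. We give matching attacks, and show that a factor of four is the most that can be gained (Sections 5.1 and 5.2).
3. We solve the case of three candidates in the limit of many small steps, and relate general $M$ to prediction with expert advice (Sections 5.3 and 5.4).

## 2 Background and Motivation

**Differential privacy.** As in the proofs of Guo et al., neighboring datasets differ by replacing one record. A mechanism is then a channel $W(y|x)$ from the candidates $x\in[M]$, and it is $\epsilon$-DP if $W(y|x)\le e^\epsilon W(y|x')$ for all $x,x',y$. Binary randomized response, $\mathrm{RR}_\epsilon$, reports a bit correctly with probability $(1+\tau)/2$, where $\tau=\tanh(\epsilon/2)$.

We write $\Phi$ for the standard normal distribution function and $Z$ for a standard normal variable. Logarithms are natural. For continuous outputs, sums should be read as integrals of densities.

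**Reconstruction bounds.** Balle et al. (2022) derive bounds from RDP. Hayes et al. (2023) and Kulynych et al. (2025) use the full trade-off function. When $T\to\infty$ and $\epsilon\sqrt T\to\mu$, optimal composition tends to $\mu$-Gaussian DP (Dong et al., 2022), and the trade-off bound becomes $\Phi(\Phi^{-1}(\kappa)+\mu)$.

**Bounded range.** An $\epsilon$-DP channel carries at most $\epsilon^2/8$ nats (Wang et al., 2016; see also Kairouz et al., 2016). The same constant governs bounded-range mechanisms (Dong et al., 2020; Cesar and Rogers, 2021). Combining the latter results with the privacy blanket of Balle et al. (2019) and the conversion of Balle et al. (2022) would bound success under a uniform prior by

$$\exp\Big(-\big(\sqrt{\log M}-\sqrt{T\epsilon^2/8}\,\big)_+^2\Big).\tag{1}$$

The first-order location of the threshold can thus be assembled from known parts. We go past (1) to the optimal limiting curve.

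## 3 Formalizing Reconstruction Under Composition

**Composition game.** A secret $X\in[M]$ is drawn from a prior $\mathbf p$. An *$(\epsilon,T)$-composition* releases $Y_1,\dots,Y_T$, where $Y_t$ is the output on $X$ of an $\epsilon$-DP channel that may depend on $Y_1,\dots,Y_{t-1}$. It is *non-adaptive* if the channels are fixed in advance. The adversary sees all outputs and makes a guess.

**Success metric.** Let $A_T(\epsilon,\mathbf p)$ be the supremum of $\mathbb P(\hat X=X)$ over compositions and adversaries. We write $A_T(\epsilon,M)$ for the uniform prior. The advantage of Guo et al. is $(A_T-p^*)/(1-p^*)$, where $p^*=\max_xp_x$.

We also allow any rule declaring which guesses are acceptable for which secrets. Its *baseline* $\kappa$ is the best success probability of a fixed guess. Exact recovery has $\kappa=p^*$.

## 4 Connecting Composition to a Gaussian Test

Our first result compares every composition with a single Gaussian observation. All theorems are proved in Appendix B.

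**Theorem 1.** *Let $0<\epsilon\le6$. For every $M$, every prior, and every success criterion with baseline $\kappa\in(0,1)$, an attack on an $(\epsilon,T)$-composition succeeds with probability at most*

$$\Phi\Big(\Phi^{-1}(\kappa)+\frac\epsilon2\sqrt{T+3+\log(T+1)}\Big).$$

**Interpretation.** The bound has no additive error term, so it is usable at baselines as small as $10^{-10}$.

The factor $1/2$ is not a change of adjacency convention. An $\epsilon$-DP channel need not lie within a ratio $e^{\epsilon/2}$ of any one distribution: for $M$-ary randomized response, the best such ratio tends to $e^\epsilon$ as $M$ grows.

**Relation to prior work.** Comparing all hypotheses with one reference law is the meta-converse method of Polyanskiy et al. (2010). Pinelis (2006) bounds the tails of bounded-range martingales by about $5.7$ times a Gaussian tail. Our main tool, Lemma 1, gives an exact convex-order comparison instead, at the cost of a logarithmic number of extra steps.

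## 5 Lower Bounds for DP Mechanisms

### 5.1 Matching Attacks

Put $G_\mu(\kappa)=\Phi(\Phi^{-1}(\kappa)+\mu/2)$.

**Theorem 2.** *In (a) and (b), let $T\to\infty$ with $\epsilon\sqrt T\to\mu\in(0,\infty)$.*

*(a) For each $\kappa\in(0,1)$, there are games with baseline tending to $\kappa$ and attacks on $(\epsilon,T)$-compositions with success tending to $G_\mu(\kappa)$.*

*(b) For fixed $M\ge2$, every limit point of $A_T(\epsilon,M)$ lies between $(1-1/e)\,G_\mu(1/M)$ and $G_\mu(1/M)$.*

*(c) If $M\to\infty$, $T/(\log M)^{3/2}\to\infty$ and $\frac\epsilon2\sqrt T-\sqrt{2\log M}\to z\in\mathbb R$, then $A_T(\epsilon,M)\to\Phi(z)$.*

By (a), the limiting curve in Theorem 1 cannot be lowered at any baseline. By (c), exact recovery becomes possible at $T\epsilon^2\approx8\log M$.

### 5.2 The Factor of Four

Call a pair $(P,P')$ of mutually absolutely continuous laws *symmetric* if $\ell=\log(dP/dP')$ has the same law under $P$ as $-\ell$ has under $P'$. Every symmetric trade-off function with finite KL divergence comes from such a pair. A channel is *dominated* by $(P,P')$ if, for all $x\ne x'$, some post-processing maps $(P,P')$ to $(W(\cdot|x),W(\cdot|x'))$.

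**Theorem 3.** *(a) Suppose $v>0$ and $2\tau\sqrt T\ge\sqrt{2\log M}+2v$. Some channel dominated by $T$ repetitions of $\mathrm{RR}_\epsilon$ outputs $X$ with probability at least $1-2e^{-v^2/2}$.*

*(b) Fix $\delta>0$ and a symmetric pair with KL divergence $K\in(0,\infty)$. For each $M$ there is a channel dominated by this pair such that $T\ge(4+\delta)(\log M)/K$ independent runs reveal $X$ with probability tending to one as $M\to\infty$.*

The channel in (a) satisfies every DP, RDP or trade-off guarantee that holds for all $(\epsilon,T)$-compositions. For small $\epsilon$ and large $M$, no conversion of such a guarantee can certify safety beyond $T\epsilon^2\approx2\log M$. This is a quarter of the true threshold.

Part (b) shows that the calibration $TK\approx\log M$ can never be relaxed by more than a factor of four, even when the entire per-step trade-off function is known. Pure DP, with $K=\epsilon\tau\approx\epsilon^2/2$, attains this limit as $\epsilon\to0$.

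### 5.3 Exact Computation for Three Candidates

For $M=2$, the limit $G_\mu(1/2)=\Phi(\mu/2)$ is attained by repeating one question. The case $M=3$, which is the size of the genotype secret studied by Guo et al., behaves differently. Define

$$F_k(s,z)=\mathbb E\Big(1-e^{(z-s/2+\sqrt sZ)/k}\Big)_+.$$

**Theorem 4.** *Let $p_1\ge p_2\ge p_3>0$, and let $T\to\infty$ with $\epsilon\sqrt T\to\mu\in(0,\infty)$. Then*

$$A_T(\epsilon,\mathbf p)\to p_1+p_2F_1\Big(\mu^2,\log\frac{p_1}{p_2}\Big)+p_3F_3\Big(\mu^2,\log\frac{p_1p_2}{p_3^2}\Big).$$

*The limit is attained by always asking, through $\mathrm{RR}_\epsilon$, whether $X$ is the currently most probable candidate. For the uniform prior it equals*

$$\Phi(\mu/2)-\tfrac13e^{-\mu^2/9}\,\Phi(\mu/6),$$

*whereas every attack on a non-adaptive composition fails with probability at least $\frac23\Phi(-\mu/\sqrt6)-o(1)$.*

For large $\mu$, the adaptive failure probability has exponent $\mu^2/9$, while the non-adaptive exponent is at most $\mu^2/12$. So no fixed channel can play the role that randomized response plays for two hypotheses.

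**Relation to prior work.** The proof adapts the verification method used for expert advice (Drenska and Kohn, 2020). Its two coordinates come from the three-expert solution (Abbasi-Yadkori et al., 2017; Kobzar et al., 2020), which is the small-$\mu$ limit of our formula. The exponent $\mu^2/9$ agrees with Berlekamp's (1964) zero-rate feedback exponent for a very noisy binary symmetric channel.

### 5.4 General $M$

In the experts game, a learner picks a distribution $q_t$ on $[M]$, and an adversary then picks gains $g_t\in[0,1]^M$. Let $R(M,T)$ be the minimax value of the regret $\max_x\sum_tg_t(x)-\sum_t\langle q_t,g_t\rangle$.

**Theorem 5.** *For all $M$, $T$ and $\epsilon$,*

$$\epsilon R(M,T)-T\epsilon^2/8\ \le\ \log\big(M\,A_T(\epsilon,M)\big)\ \le\ \epsilon R(M,T).$$

As $\epsilon\to0$, the worst-case advantage is therefore $\epsilon R(M,T)/(M-1)+O(\epsilon^2)$. An exact composition formula for all $M$ would also give the minimax regret for every number of experts, for which we know of no formula.

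## 6 Numerical Comparison

The table evaluates upper bounds on exact recovery for $M=10^{10}$ equally likely candidates and $T=10^4$. Entries are rounded.

| Method | $\epsilon=0.08$ | $\epsilon=0.12$ |
|---|---|---|
| RDP and Fano (Guo et al.), any order | 1 | 1 |
| Optimal composition and trade-off bound (normal approximation) | 0.95 | 1.00 |
| Fano with $I(X;Y)\le T\epsilon^2/8$ | 0.38 | 0.80 |
| Equation (1) | 0.021 | 0.73 |
| Theorem 1 | 0.0092 | 0.36 |

## 7 Conclusion

The Fano calibration can be relaxed by a factor of four for small pure-DP steps, and by no more under any per-step guarantee. The gain is lost once the steps are merged into a guarantee for pairs.

Theorem 1 covers randomized response and Laplace noise, but not Gaussian noise. For fixed $M\ge4$, we have determined the limiting probability of exact recovery only within a factor $1-1/e$.

## A Method Details

### A.1 The Reference Transcript

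Fix a step and a history, with channel $W$. Following Balle et al. (2019), put

$$m(y)=\min_xW(y|x),\qquad a=\sum_ym(y)\in(0,1],\qquad Q=m/a.$$

Each ratio $L_x=W(\cdot|x)/Q$ satisfies

$$\mathbb E_QL_x=1,\qquad a\le L_x\le ae^\epsilon.\tag{2}$$

Drawing every output from the corresponding $Q$ defines a law $\mathbb Q$ on transcripts that does not depend on the secret. Let $\Lambda_t(x)$ be the product of the first $t$ ratios $L_x$. Given $X=x$, the transcript has density $\Lambda_T(x)$ with respect to $\mathbb Q$.

### A.2 Absorbing One Step into a Gaussian

Let $\Gamma_s=e^{\sqrt sZ-s/2}$ and $C_s(w)=\mathbb E(w\Gamma_s-1)_+$. Write $\varphi_s$ for the $N(0,s)$ density. With $d=(\log w-s/2)/\sqrt s$, direct computation gives

$$C_s(w)=w\Phi(d+\sqrt s)-\Phi(d),\tag{3}$$

$$C_s''(w)=w^{-3/2}e^{-s/8}\varphi_s(\log w),\qquad \partial_sC_s(w)=\tfrac12w^2C_s''(w)>0.\tag{4}$$

**Lemma 1.** *Let $\mathbb EL=1$, and let $\log L$ lie in an interval of length $\epsilon\le6$. Put $h=\epsilon^2/4$. For $s\ge3h$, $s'=s^2/(s-h)$ and every $w>0$,*

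$$\mathbb E\,C_s(wL)\le C_{s'}(w).$$

*Proof.* Put $\theta=(\log w)/s$, $r=\frac12-\theta$ and $B=w^2C_s''(w)$. Then $r(r-1)=\theta^2-\frac14$.

The function $k(y)=\mathbb E(L-y)_+-(1-y)_+$ is nonnegative and compactly supported in $(0,\infty)$. Taylor's formula gives $\mathbb Ef(L)-f(1)=\int kf''$ for every $C^2$ function $f$. By (4),

$$w^2C_s''(wy)=B\,y^{r-2}e^{-(\log y)^2/(2s)}\le B\,y^{r-2}.$$

For $r\notin\{0,1\}$, it follows that

$$\mathbb EC_s(wL)-C_s(w)\le B\int k(y)y^{r-2}\,dy=B\,\frac{\mathbb EL^r-1}{r(r-1)}.$$

The second derivative of $r\mapsto\log\mathbb EL^r$ is the variance of $\log L$ under a tilted law, so it is at most $h$. Hence $\frac h2r(r-1)-\log\mathbb EL^r$ is convex. It vanishes at $0$ and $1$, so it is nonpositive on $[0,1]$ and nonnegative elsewhere. In both cases,

$$\mathbb EC_s(wL)-C_s(w)\le B\,\frac{e^{hr(r-1)/2}-1}{r(r-1)}=\frac B2\int_0^he^{\sigma\theta^2/2-\sigma/8}\,d\sigma.\tag{5}$$

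The resulting bound extends to $r\in\{0,1\}$ by continuity.

On the other hand, (4) gives

$$C_{s'}(w)-C_s(w)=\frac B2\int_0^{s'-s}\sqrt{\frac s{s+u}}\,\exp\Big(\frac{\theta^2su}{2(s+u)}-\frac u8\Big)\,du.$$

Substitute $\sigma=su/(s+u)$, which runs over $[0,h]$, and write $\rho=\sigma/(s-\sigma)\in[0,\frac12]$. Then $u=\sigma(1+\rho)$, $s+u=s(1+\rho)$ and $du=(1+\rho)^2d\sigma$. The expression becomes

$$\frac B2\int_0^h(1+\rho)^{3/2}e^{-\sigma\rho/8}\;e^{\sigma\theta^2/2-\sigma/8}\,d\sigma.$$

Since $\log(1+\rho)\ge\frac34\rho$ and $\sigma\le9$, we have $(1+\rho)^{3/2}e^{-\sigma\rho/8}\ge1$. Comparison with (5) proves the lemma. ∎

## B Proofs

### Proof of Theorem 1

Let $n_t=t+3+\log(t+1)$ and $s_t=hn_t$. Then $s_t\ge3h$, and

$$\frac{n_t^2}{n_t-1}=n_t+1+\frac1{n_t-1}\le n_t+1+\frac1{t+2}\le n_{t+1}.$$

By (2), (4) and Lemma 1, the process $C_{s_{T-t}}(w\Lambda_t(x))$ is a $\mathbb Q$-supermartingale. Jensen's inequality gives $C_{s_0}(u)\ge(u-1)_+$. Therefore

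$$\mathbb E_{\mathbb Q}(w\Lambda_T(x)-1)_+\le C_{s_T}(w).$$

Let $E_x$ be the event that the guess is acceptable for $x$. The last inequality implies

$$w\,\mathbb P(E_x\mid X=x)-\mathbb Q(E_x)\le C_{s_T}(w).$$

Since $\mathbb Q$ does not depend on $x$, we have $\sum_xp_x\mathbb Q(E_x)\le\kappa$. Averaging bounds the success probability by $(\kappa+C_{s_T}(w))/w$. Choose $w$ so that $\Phi(d)=\kappa$ in (3). The bound becomes $\Phi(\Phi^{-1}(\kappa)+\sqrt{s_T})$. ∎

### Proof of Theorem 2

Each construction answers $T$ yes/no questions through $\mathrm{RR}_\epsilon$. Let $D_x$ be the number of answers that agree with candidate $x$, minus the number that disagree, divided by $\sqrt T$. The true score $D_X$ has mean $\tau\sqrt T$ and variance $1-\tau^2$.

**(a)** Take $X$ uniform on $\{0,1\}^T$ and ask for each bit. Accept a guess if it matches $X$ in at least $(T-\Phi^{-1}(\kappa)\sqrt T)/2$ positions. By the central limit theorem, the baseline tends to $\kappa$. Guessing the released string succeeds with probability tending to $G_\mu(\kappa)$.

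**(b)** The upper bound follows from Theorem 1. For the lower bound we use random coding, which loses the same factor $1-1/e$ in Barman and Fawzi (2018).

Each step publishes a uniformly random subset of $[M]$ and asks whether it contains $X$. Given $X$, the $M$ scores are independent, and each false score is a normalized sum of fair signs. Choosing the largest score succeeds with probability tending to

$$\mathbb P\Big(Z_0+\frac\mu2>\max_{1\le j<M}Z_j\Big)=\mathbb E\,G_\mu(V).$$

Here the $Z_j$ are independent standard normals, and $V=\Phi(-\max_{1\le j<M}Z_j)$ is the minimum of $M-1$ independent uniform variables.

The function $G_\mu$ is increasing and concave, with $G_\mu(0)=0$. Hence $G_\mu(V)\ge\min(1,MV)\,G_\mu(1/M)$. Finally,

$$\mathbb E\min(1,MV)=M\int_0^{1/M}(1-u)^{M-1}du=1-(1-1/M)^M\ge1-1/e.$$

**(c)** The assumptions give $\epsilon\to0$ and $\epsilon^3\sqrt T\to0$. Also $\Phi^{-1}(1/M)=-\sqrt{2\log M}+o(1)$ and $\epsilon(\sqrt{n_T}-\sqrt T)\to0$. Theorem 1 thus gives $\limsup A_T\le\Phi(z)$.

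For the lower bound, use the construction in (b) and the threshold

$$u=\sqrt{2\log M+2\log\log M}=\sqrt{2\log M}+o(1).$$

By Hoeffding's inequality, some false score reaches $u$ with probability at most $Me^{-u^2/2}=1/\log M$. Since $\tau\sqrt T-u\to z$, the central limit theorem gives $\mathbb P(D_X\ge u)\to\Phi(z)$. ∎

### Proof of Theorem 3

**(a)** Repeat $\mathrm{RR}_\epsilon$ on one sign $T$ times, and let $D$ be the sum of the answers divided by $\sqrt T$. Its mean under the two inputs is $\pm\tau\sqrt T$. Put $u=\tau\sqrt T-v>0$. Hoeffding's inequality gives

$$\alpha:=\mathbb P_+(D>u)\ge1-e^{-v^2/2},$$

$$\beta:=\mathbb P_-(D>u)\le e^{-(2\tau\sqrt T-v)^2/2}\le e^{-v^2/2}/M.$$

Let the channel output $X$ with probability $\alpha/(1+M\beta)$, each other candidate with probability $\beta/(1+M\beta)$, and a blank otherwise. It outputs $X$ with probability at least $1-2e^{-v^2/2}$.

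To simulate the pair $(x,x')$ from $D$, toss a coin with heads probability $1/(1+M\beta)$. On heads, output $x$ if $D>u$ and $x'$ if $D<-u$. In every other case, sample from the channel conditioned on an output outside $\{x,x'\}$. This conditional law is the same under both inputs, so the simulation is exact.

**(b)** By symmetry, $\lambda=|\ell|$ has the same law under $P$ and $P'$. Given $\lambda>0$, the sign of $\ell$ is an $\mathrm{RR}_\lambda$ answer. In particular, $K=\mathbb E[\lambda\tanh(\lambda/2)]$.

The channel draws and publishes $\lambda$. It then passes each bit of the one-hot encoding of $X$ through $\mathrm{RR}_{\lambda/2}$, as in Erlingsson et al. (2014). Given $\lambda$, this is $\lambda$-DP. Any pair of laws with likelihood ratio in $[e^{-\lambda},e^\lambda]$ is a post-processing of $\mathrm{RR}_\lambda$ (Kairouz et al., 2015). The channel is therefore dominated by $(P,P')$.

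In each run, give $x$ the score $\lambda/2$ if its released bit is one, and $-\lambda/2$ otherwise. The true candidate's score has finite mean

$$\mathbb E\big[\tfrac\lambda2\tanh\tfrac\lambda4\big]\ge K/4,$$

because $\tanh(2u)\le2\tanh u$ for $u\ge0$. By the law of large numbers, its total exceeds $(1+\delta/8)\log M$ with probability tending to one.

For a false candidate, the exponential of the total score has mean one. By Markov's inequality and a union bound, some false total exceeds that threshold with probability at most $M^{-\delta/8}$. ∎

### Proof of Theorem 4

For $s>0$ and $w_1\ge w_2\ge w_3>0$, put $z_1=\log(w_1/w_2)$ and $z_2=\log(w_1w_2/w_3^2)$, so that $0\le z_1\le z_2$. Define

$$U_s(w)=w_1+w_2F_1(s,z_1)+w_3F_3(s,z_2),$$

and extend $U_s$ symmetrically to $(0,\infty)^3$. It is homogeneous of degree one. Write $|w|=\sum_iw_i$ and $\partial_i=\partial/\partial\log w_i$, and use primes for derivatives in $z$.

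Let $H(z)=\Phi((s/2-z)/\sqrt s)$ and $\eta(z)=-H'(z)=e^{z/2-s/8}\varphi_s(z)$. The definition of $F_k$ gives

$$F_k-kF_k'=H,\qquad kF_k''-F_k'=\eta,\qquad 2\partial_sF_k=F_k''-F_k',\qquad F_k'\le0.\tag{6}$$

**Step 1: Smoothness.** The sum $w_1+w_2F_1=\mathbb E\max(w_1\Gamma_s,w_2)$ is symmetric in $w_1,w_2$, and so is the last term of $U_s$. Thus $\partial_1U=\partial_2U$ on the wall $w_1=w_2$. On the wall $w_2=w_3$ we have $z_1=z_2$, and (6) gives

$$\partial_2U=w_2(H+F_3')=w_3(F_3-2F_3')=\partial_3U.$$

So, in logarithmic coordinates, the normal derivative vanishes on both walls, as do its tangential derivatives. The gradients and Hessians of adjacent reflected pieces therefore agree on the closed walls. Hence $U_s$ is $C^2$.

For $s$ in a compact subset of $(0,\infty)$, each derivative of $F_k$ is bounded. On every piece, $\partial_sU$, $\partial_s^2U$ and the logarithmic derivatives of $U$ up to order three are thus $O(|w|)$.

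**Step 2: The Hessian.** Put $c_{ij}=-\partial_i\partial_jU$ for $i\ne j$. By homogeneity, the Hessian of $L\mapsto U_s(w_1L_1,w_2L_2,w_3L_3)$ at $(1,1,1)$ has zero row sums. Its quadratic form is therefore

$$\mathcal H(\xi)=\sum_{i<j}c_{ij}(\xi_i-\xi_j)^2.$$

For sorted $w$, differentiating and using (6) gives

$$c_{13}=c_{23}=w_3(2F_3''-F_3')=\tfrac13w_3\big(2\eta(z_2)-F_3'\big)\ge0,$$

$$c_{12}=w_2\eta(z_1)-w_3F_3''.$$

Consequently $c_{12}+c_{13}=2\partial_sU$, and

$$c_{12}-c_{13}=w_2\eta(z_1)-w_3\eta(z_2)=\sqrt{w_1w_2}\,e^{-s/8}\big(\varphi_s(z_1)-\varphi_s(z_2)\big)\ge0.$$

The form $\mathcal H$ is convex. At the vertices of $[0,1]^3$ it takes the values $0$, $2c_{13}$ and $c_{12}+c_{13}$. Hence

$$\max_{\xi\in[0,1]^3}\mathcal H(\xi)=\mathcal H(1,0,0)=2\partial_sU_s(w).\tag{7}$$

**Step 3: Composition.** Fix $\delta\in(0,1)$. By (2), the three ratios at any step have mean one and lie in a common interval of length at most $e^\epsilon-1$. Taylor's theorem and (7) give

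$$\mathbb E_QU_s(w_1L_1,w_2L_2,w_3L_3)\le U_{s+\epsilon^2}(w)+O(\epsilon^3|w|),\tag{8}$$

uniformly for $s\in[\delta,\mu^2+2]$.

If we ask about the heaviest candidate, then $L_2=L_3$ and $|L_1-L_2|=2\tau=\epsilon+O(\epsilon^3)$. By (7), inequality (8) is then an equality up to $O(\epsilon^3|w|)$.

Apply this to the weights $w^{(t)}_x=p_x\Lambda_t(x)$, which are proportional to the posterior and satisfy $\mathbb E_{\mathbb Q}|w^{(t)}|=1$. Since $T\epsilon^3\to0$, summing over the steps gives

$$\mathbb E_{\mathbb Q}U_\delta(w^{(T)})\le U_{\delta+\mu^2}(\mathbf p)+o(1).$$

The error is uniform over compositions, and the stated strategy achieves equality up to $o(1)$.

The best guess succeeds with probability $\mathbb E_{\mathbb Q}\max_xw_x^{(T)}$. Since $z_1,z_2\ge0$,

$$0\le U_\delta(w)-\max_xw_x\le(\delta+\sqrt\delta)\,|w|.$$

Letting $T\to\infty$ and then $\delta\to0$ proves the limit. The uniform case follows from

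$$F_1(\mu^2,0)=2\Phi(\mu/2)-1,\qquad F_3(\mu^2,0)=\Phi(\mu/2)-e^{-\mu^2/9}\Phi(\mu/6).$$

**Step 4: Non-adaptive compositions.** Let $v_{ij}$ be the sum over the steps of $\mathbb E_Q(L_i-L_j)^2$. By (2), $\sum_{i<j}(L_i-L_j)^2\le2(e^\epsilon-1)^2$. Some pair therefore has $v_{ij}\le2\mu^2/3+o(1)$.

Pass to a subsequence on which this pair is fixed and $v_{ij}\to v$. Under candidate $i$, the log-likelihood ratio $\ell$ against $j$ is a sum of independent $O(\epsilon)$ terms. Its mean is $v/2+o(1)$ and its variance is $v+o(1)$, so it converges in law to $N(v/2,v)$.

The error probabilities under $i$ and $j$ sum to at least $\mathbb E_i\min(1,e^{-\ell})$. This tends to $2\Phi(-\sqrt v/2)\ge2\Phi(-\mu/\sqrt6)$. Each candidate has prior mass $1/3$, which gives the claim. ∎

### Proof of Theorem 5

**Upper bound.** Write the channel at step $t$ as $W_t(y_t|x)=m_t(y_t)e^{\epsilon g_t(x)}$, where $g_t\in[0,1]^M$ depends on $y_1,\dots,y_t$. Feed these gains to a minimax learner. Its regret guarantee and Jensen's inequality give

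$$\max_x\prod_tW_t(y_t|x)\le e^{\epsilon R}\prod_tm_t(y_t)e^{\epsilon\langle q_t,g_t\rangle}\le e^{\epsilon R}\prod_t\sum_xq_t(x)W_t(y_t|x).$$

The last product is a probability distribution on transcripts, because $q_t$ depends only on earlier outputs. The left side sums to $M$ times the best success probability.

**Lower bound.** We first obtain a balanced adversary, as in Gravin et al. (2016). Define

$$R_0(u)=\max_xu_x,\qquad R_t(u)=\min_q\max_g\big[R_{t-1}(u+g)-\langle q,g\rangle\big],$$

so that $R=R_T(0)$. By induction, $R_t$ is convex and nondecreasing. We may thus restrict to $g\in\{0,1\}^M$, and the minimax theorem gives

$$R_t(u)=\max_\nu\Big[\mathbb E_\nu R_{t-1}(u+g)-\max_x\mathbb E_\nu g(x)\Big].$$

Randomly raising coordinates until every mean equals the largest one cannot decrease this expression. Hence there are history-dependent laws $\nu_t$, each with a common coordinate mean $b_t$, such that

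$$\mathbb E\Big[\max_x\sum_tg_t(x)-\sum_tb_t\Big]\ge R.$$

Define

$$W_t(g|x)=\frac{\nu_t(g)\,e^{\epsilon g(x)}}{1+b_t(e^\epsilon-1)}.$$

The normalizer does not depend on $x$, so this channel is $\epsilon$-DP. By Hoeffding's lemma, the normalizer is at most $e^{\epsilon b_t+\epsilon^2/8}$. Jensen's inequality now gives

$$M\,A_T(\epsilon,M)\ge\mathbb E\exp\Big(\epsilon\max_x\sum_tg_t(x)-\epsilon\sum_tb_t-\frac{T\epsilon^2}8\Big)\ge e^{\epsilon R-T\epsilon^2/8}.\qquad∎$$
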